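\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bO}{\mathcal{O}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title{Counting the backward steps of symplectic splitting methods\\ for the time dependent Schr\"odinger equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Once discretized in space, the Schr\"odinger equation can be advanced in time by symplectic splitting methods, which approximate a rotation by a product of shears with real coefficients $a_j$, $b_j$. Beyond order two, at least one $a_j$ and one $b_j$ must be negative. We ask how many negative coefficients are really needed, both for high order and for the methods of order zero intended for nonsmooth data.

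Let $k$ be the number of negative $a_j$ or of negative $b_j$, whichever is smaller. We prove that, on the positive part of its stability interval, the phase of a consistent $m$-stage method is at least that of $m$ leapfrog substeps minus $2\pi k$. For a fixed scaled time step $\theta'\in(0,2)$ and $m\to\infty$, the proportion of negative coefficients that accuracy requires is exactly
$\frac1\pi(\arcsin\frac{\theta'}2-\frac{\theta'}2)$. No smaller proportion allows a one-step error below one on the whole spectral interval, whereas any larger one allows stable methods with exponentially small errors. We also show that the order on the harmonic oscillator is at most $4k+2$, with or without processing, and that this order is attained for every $k$.
\end{abstract}

\section{Introduction}

A space discretization of the time dependent Schr\"odinger equation typically leads to a system $i\dot u=Hu$, where $H$ is a real symmetric matrix with large spectral radius $\rho(H)$. Symplectic splitting methods integrate it by updating in turn the real and the imaginary part of $u$, each update costing one product of $H$ with a real vector \cite{gray,bcm08}. Blanes, Casas and Murua \cite{bcm10} analyzed their error and designed schemes with a large number $m$ of stages, to be used with a prescribed \emph{scaled time step} $\theta'=\tau\rho(H)/m\in(0,2)$, where $\tau$ is the step size. For data of low regularity their best schemes have order zero: they satisfy no order condition, but are uniformly accurate over the spectrum. Such schemes were later found to outperform Chebyshev expansions in numerical tests \cite{bcm15}.

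Every method in Table~1 of \cite{bcm10} has $\sum(|a_j|+|b_j|)>3$, whereas a consistent method with positive coefficients would give $2$. All of them therefore step backwards in time. For methods of high order this is expected. By the theorems of Sheng \cite{sheng}, Suzuki \cite{suzuki} and Goldman and Kaper \cite{goldman}, a splitting method of order three or more has a negative $a_j$ and a negative $b_j$. The same holds for processed methods \cite{bc05}, and Chin \cite{chin} has bounded the leading error coefficients of schemes that go only forward. More recently, Beauchard, Busnot Laurent and Marbach \cite{bbm} have found the maximal order of schemes that go forward in one vector field and may use certain commutator flows; see also the survey \cite{acta}. These results decide whether backward steps occur. They do not count them, and, being statements about Taylor coefficients, they do not apply to methods of order zero.

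The purpose of this paper is to do the count. Let $k$ be the smaller of the numbers of negative $a_j$ and of negative $b_j$. We show that the phase $\phi$ of a consistent $m$-stage method with stability threshold $y_*$ satisfies
\[
 \phi(y)\ \ge\ 2m\arcsin\frac{y}{2m}-2\pi k,\qquad 0<y<y_*.
\]
The first term on the right is the phase of $m$ leapfrog substeps, and the exact phase is $y$. Thus each pair of backward steps can cancel at most $2\pi$ of the phase error of leapfrog. This suggests that accuracy at scaled time step $\theta'$ requires a proportion
\begin{equation}\label{beta}
 \beta(\theta')=\frac1\pi\Big(\arcsin\frac{\theta'}2-\frac{\theta'}2\Big)
\end{equation}
of the coefficients to be negative when $m\to\infty$. We prove that it does, even for inconsistent or unstable methods, and that any larger proportion is enough for stable and exponentially accurate ones. We also prove the sharp barrier $r\le4k+2$ for the order $r$ on the harmonic oscillator. Its case $k=0$ is the classical barrier.

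The tools come from several places. Counting signs by a winding number is the idea behind the Routh--Hurwitz theorem. The phase is treated as a holomorphic map into a half strip, as in the spectral theory of periodic operators \cite{mo}. The order barrier uses a variant of the order stars of \cite{whn}. The constructions follow the scheme of \cite{bcm10}, in which two polynomials are designed first and a matrix built from them is then factorized.

Section~\ref{sec2} relates the signs of the coefficients to the propagation matrix. Section~\ref{sec3} contains the lower bounds, and Section~\ref{sec4} the methods showing that they are sharp. Section~\ref{sec5} collects some consequences and open questions.

\section{Propagation matrices and backward steps}\label{sec2}

Diagonalizing $H$ reduces the problem to harmonic oscillators. With $y$ equal to $\tau$ times an eigenvalue, the exact propagator and the two elementary shears are
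\[
 O(y)=\begin{pmatrix}\cos y&\sin y\\-\sin y&\cos y\end{pmatrix},\qquad
 A(g)=\begin{pmatrix}1&g\\0&1\end{pmatrix},\qquad
 B(g)=\begin{pmatrix}1&0\\-g&1\end{pmatrix}.
\]
An \emph{$m$-stage method} is a product
\begin{equation}\label{method}
 K(y)=A(a_{m+1}y)B(b_my)A(a_my)\cdots B(b_1y)A(a_1y)
\end{equation}
with real, possibly zero, coefficients. It is \emph{consistent} if $\sum a_j=\sum b_j=1$, and of \emph{order} $r$ if $K(y)=O(y)+\bO(y^{r+1})$. We denote by $k_a$ and $k_b$ the numbers of negative $a_j$ and $b_j$, and put $k=\min(k_a,k_b)$.

More generally, we call a real polynomial matrix
\[
 K=\begin{pmatrix}K_1&K_2\\K_3&K_4\end{pmatrix}
  =\begin{pmatrix}p+d&e+q\\e-q&p-d\end{pmatrix}
\]
\emph{admissible} if $p,d$ are even, $q,e$ are odd, $K(0)=I$ and $\det K=1$. The last condition reads
\begin{equation}\label{pqde}
 p^2+q^2-1=d^2+e^2 .
\end{equation}
We write $P=p+iq$ and $p(y)=\hat p(y^2)$. If a vector $(v_1,v_2)$ is identified with $\zeta=v_1-iv_2$, then, for real $y$, $O(y)$ is multiplication by $\e^{iy}$, and $K(y)$ is the map $\zeta\mapsto P\zeta+(d-ie)\bar\zeta$.

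Let $\Theta_y:\R\to\R$ describe the action of $K(y)$ on $\arg\zeta$, chosen continuous in $y$ with $\Theta_0$ the identity. By \eqref{pqde},
\begin{equation}\label{lift}
 |\Theta_y(t)-t-\arg P(y)|<\pi/2,
\end{equation}
where $\arg P$ is continuous and vanishes at $0$. The \emph{phase} is the rotation number $\phi(y)=\lim_n\Theta_y^n(t)/n$. It is continuous in $y$, invariant under conjugation in $SL_2(\R)$, and lies between the extreme values of $\Theta_y(t)-t$. The normal forms in $SL_2(\R)$ show that
\[
 \cos\phi=[p],\qquad\text{where } [s]=\max(-1,\min(1,s)),
\]
and that $\sin\phi$ has the sign of $q$ when $|p|<1$. Also, if $\|K-O\|<1$ on $[0,\theta]$, comparing the directions of $K\zeta$ and $O\zeta$ gives
\begin{equation}\label{close}
 |\phi(y)-y|\le\arcsin\|K(y)-O(y)\|,\qquad 0\le y\le\theta .
\end{equation}

The \emph{stability threshold} $y_*$ is the largest number such that the powers of $K(y)$ are bounded for each $|y|<y_*$. On that interval $\phi$ is the phase used in \cite{bcm10}. It is shown there that, for $\theta=\tau\rho(H)<y_*$, the error after $n$ steps is at most $(n\mu(\theta)+\nu(\theta))\|u_0\|$, with
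\[
 \mu(\theta)=\sup_{0\le y\le\theta}|\phi(y)-y|,\qquad
 \nu(\theta)=\sup_{0\le y\le\theta}\|E(y)\|.
\]
Here $E=(K-O(\phi))/\sin\phi$, and $E=0$ where $\sin\phi=0$. By \eqref{pqde},
\begin{equation}\label{E}
 \|E\|=\varrho-1+\sqrt{\varrho^2-1},\qquad \varrho=|q|/\sqrt{1-p^2}\quad(|p|<1).
\end{equation}

Euclid's algorithm, applied to the first row, writes any admissible $K\neq I$ as an alternating product of shears whose arguments are nonzero odd polynomials (cf.\ \cite{bcm08}). The signs in this product can be read from $P$.

\begin{proposition}\label{wind}
Let $K$ be an alternating product of $n\ge1$ shears whose arguments $g_1,\dots,g_n$ are nonzero odd real polynomials, and let $S$ be the sum of the signs of their leading coefficients. Then $\deg P=\sum\deg g_j$, and $P$ has exactly $(\deg P-S)/2$ zeros in the lower half plane. If $n$ is even, then $\phi(y)=\pi S/2$ for all large $y$.
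\end{proposition}

\begin{proof}
By induction, one entry of $K$ has degree $\sum\deg g_j$ and the others have smaller degree. This gives $\deg P$.

Let $y\to+\infty$. Each shear fixes one coordinate axis. It turns a direction that stays away from this axis until it is within $o(1)$ of it, in the positive or negative sense according to the sign of $g_j(y)$. Consecutive shears fix perpendicular axes. Hence, if $t_0$ is perpendicular to the axis of the first shear applied,
\[
 \Theta_y(t)=t_0+\pi S/2+o(1)\qquad\text{uniformly for }|t-t_0|\le\pi/4 .
\]
For even $n$, the integer $S$ is even and $\Theta_y(t)=t+\pi S/2$ has a solution, so $\phi(y)=\pi S/2$.

By \eqref{pqde}, $P$ has no real zeros. If it has $n_+$ zeros in the upper half plane and $n_-$ in the lower one, the odd function $\arg P$ tends to $\pi(n_+-n_-)/2$. So \eqref{lift} gives $|n_+-n_--S|\le1$. Both $n_+-n_-$ and $S$ have the parity of $n$, so they are equal.
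\end{proof}

Two special cases will be used.
\begin{itemize}
\item If all coefficients in \eqref{method} are nonzero, $k_a+k_b$ is the number of zeros of $P$ in the lower half plane.
\item An admissible matrix for which $P$ has no zeros in the lower half plane is a method without negative coefficients, since $S=\deg P$ forces every $g_j$ to be a positive multiple of $y$.
\end{itemize}
The next statement says that $\hat p$ has many real oscillations when $k$ is small.

\begin{proposition}\label{osc}
For every method with nonconstant $p$ there is a continuous function $\omega:\R\to\R$, constant near $\pm\infty$, such that $\cos\omega=[\hat p]$, $\omega(y^2)=\phi(y)$ for $y\ge0$, and
\begin{equation}\label{incr}
 \omega(+\infty)-\omega(-\infty)\ \ge\ \pi(\deg\hat p-2k).
\end{equation}
\end{proposition}

\begin{proof}
Delete zero coefficients and merge neighboring shears of the same type, regarding the first and last factors as neighbors. This changes $K$ at most by a conjugation, preserves $p$ and $\phi$, and increases neither $k_a$ nor $k_b$. We are left with $m'\ge\deg\hat p$ shears of each type, with $k_a'\le k_a$ and $k_b'\le k_b$ negative coefficients. Proposition~\ref{wind} gives $\phi(+\infty)=\pi(m'-k_a'-k_b')$.

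Reversing the signs of all the $b_j$ yields a matrix conjugate to $K(iy)$ by a constant diagonal matrix. Its half trace is $\hat p(-y^2)$, and its phase $\tilde\phi$ satisfies $\tilde\phi(+\infty)=\pi(k_b'-k_a')$. Put $\omega(-y^2)=\pm\tilde\phi(y)$ for $y\geq 0$, with the sign that makes $\omega(-\infty)=-\pi|k_a'-k_b'|$. The total increment is then $\pi(m'-2\min(k_a',k_b'))$.
\end{proof}

\section{Analysis of methods with backward steps}\label{sec3}

Both arguments of this section use the function
\[
 G(y)=\log\big|p(y)+\sqrt{p(y)^2-1}\big|\ \ge0,\qquad y\in\C,
\]
where $p$ is nonconstant and the root is chosen to make $G$ nonnegative. It is continuous and subharmonic, vanishes exactly on $\mathcal E=p^{-1}([-1,1])$, and is harmonic elsewhere.

\subsection{Lower bounds for the phase}

Let $\sigma$ be the average over $\xi\in(0,\pi)$ of the counting measure of the roots of $p(z)=\cos\xi$. It has mass $\deg p\le2m$, has no atoms, and is symmetric about both axes. Averaging the factorization of $(p(y)-\cos\xi)/(1-\cos\xi)$ and using
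$\frac1\pi\int_0^\pi\log|s-\cos\xi|\,d\xi=\log|s+\sqrt{s^2-1}|-\log2$, we get
\[
 G(y)=\int\log|1-y/z|\,d\sigma(z).
\]
We now reflect all the roots into the closed lower half plane. With $z^*=\re z-i|\im z|$ and the principal logarithm, set
\[
 \Phi(y)=i\int\log\frac{y-z^*}{i|z|}\,d\sigma(z),\qquad \im y\ge0 .
\]
This function is holomorphic for $\im y>0$, and $\Phi(-\bar y)=-\overline{\Phi(y)}$. Moreover
\[
 |\re\Phi|\le\pi m,\qquad \im\Phi\ge G\ge0,\qquad \im\Phi=G\ \text{ on }\R .
\]
It is continuous up to $\R$. For the real part this holds because $\sigma$ has no atoms, and for the imaginary part because it is upper semicontinuous and bounded below by $G$. Consequently
\[
 f(x)=\sin\frac{\Phi(2mx)}{2m}
\]
maps the upper half plane into its closure. By symmetry, its Nevanlinna representation is
\begin{equation}\label{nev}
 f(x)=\alpha x+\frac2\pi\int_0^\infty\frac{x}{t^2-x^2}\,\im f(t)\,dt,\qquad\alpha\ge0 .
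\end{equation}

For real $y>0$ we have
\[
 \re\Phi(y)=\int\arctan\frac{y-\re z}{|\im z|}\,d\sigma(z)=\frac12\int\angle_y(z)\,d\sigma(z),
\]
where $\angle_y(z)\in[0,\pi]$ is the angle that $[-y,y]$ subtends at $z$. For $y=2mx$, write $\re\Phi(y)=2m\,(u_1(x)+u_2(x))$, where $u_2$ is the contribution of the purely imaginary $z$. Then $u_1,u_2\ge0$ and $u_1+u_2\le\pi/2$. Since $u_2$ is a superposition of functions $\arctan(2mx/|z|)$, the quotient $u_2(x)/x$ is nonincreasing.

The function $u_1$ is controlled by the phase:
\begin{equation}\label{sandwich}
 |\phi(y)|\ \le\ 2m\,u_1(x)\ \le\ \phi(y)+2\pi k,\qquad y=2mx>0 .
\end{equation}
To see this, observe that if $\omega$ changes by $\Delta$ over an interval, then by the intermediate value theorem the average number of roots of $\hat p=\cos\xi$ in that interval is at least $|\Delta|/\pi$. Each of them gives two roots of $p=\cos\xi$. Hence, by \eqref{incr},
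\[
 \sigma([-y,y])\ge\frac2\pi|\phi(y)|,\qquad
 \sigma(i\R)+\sigma(\R\setminus[-y,y])\ge\deg p-4k-\frac2\pi\phi(y).
\]
As $\angle_y$ equals $\pi$ on $(-y,y)$ and $0$ on $\R\setminus[-y,y]$, \eqref{sandwich} follows.

Finally, the term $u_2$ can be discarded. Let $0<x_0<x$ and $t=x/x_0$. The derivative of $s\mapsto\arcsin(t\sin s)$ is at least $t$, and $u_2(x)\le t\,u_2(x_0)$. Therefore
\begin{equation}\label{drop}
 \sin\big(u_1(x)+u_2(x)\big)\ge t\sin\big(u_1(x_0)+u_2(x_0)\big)
 \ \Longrightarrow\ \sin u_1(x)\ge t\sin u_1(x_0).
\end{equation}

\begin{theorem}\label{phase}
Every consistent $m$-stage method satisfies
\[
 \phi(y)\ \ge\ 2m\arcsin\frac y{2m}-2\pi k,\qquad 0<y<y_* .
\]
\end{theorem}

\begin{proof}
On the stability interval $G=0$, so $f=\sin(u_1+u_2)$ is real for $0<x<y_*/2m$. By \eqref{nev}, $f(x)/x$ is nondecreasing there. Thus \eqref{drop} and \eqref{sandwich} give
\[
 \sin u_1(x)\ge\frac x{x_0}\sin\frac{|\phi(2mx_0)|}{2m},\qquad 0<x_0<x .
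\]
By consistency, the right-hand side tends to $x$ as $x_0\to0$. So $u_1(x)\ge\arcsin x$, and we conclude by \eqref{sandwich}.
\end{proof}

Equality holds for $m$ leapfrog substeps. Hence, among consistent $m$-stage methods with all $a_j\ge0$, or with all $b_j\ge0$, none has a smaller phase error than leapfrog at any point of its stability interval. For other optimality properties of leapfrog see \cite{css}.

When $m$ is large, neither consistency nor stability is needed.

\begin{theorem}\label{lower}
Let $\theta'\in(0,2)$, and consider a sequence of $m$-stage methods, $m\to\infty$, with
\begin{equation}\label{weak}
 \max_{0\le y\le\theta'm}\big(|\phi(y)-y|+\log^+|p(y)|\big)=o(m).
\end{equation}
Then $\liminf k/m\ge\beta(\theta')$.
\end{theorem}

Condition \eqref{weak} holds if $y_*>\theta'm$ and $\mu(\theta'm)=o(m)$. By \eqref{close}, it also holds if $\|K(y)-O(y)\|<1$ on $[0,\theta'm]$.

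\begin{proof}
Pass to a subsequence along which $k/m$ tends to its lower limit $\kappa$. Since $G\le\log^+|p|+\log2$, uniformly on $(0,\theta'/2]$ we have
\[
 f=\sin(u_1+u_2)+o(1),\qquad \im f=o(1).
\]
Let $g$ be the part of the integral term in \eqref{nev} coming from $0<t<\theta'/2$. Then $(f-g)(x)/x$ is real and nondecreasing on $(0,\theta'/2)$. The Hilbert transform is bounded on $L^2$, so the boundary values of $g$ tend to zero in $L^2(\R)$, and hence almost everywhere along a further subsequence.

Take two points of convergence $0<x_0<x<\theta'/2$, and a subsequence along which $u_1$ and $u_2$ converge at both. The four limits satisfy the premise of \eqref{drop}, and also the inequalities used to derive \eqref{drop}. With \eqref{sandwich} and \eqref{weak} we obtain
\[
 x+\pi\kappa\ \ge\ \lim u_1(x)\ \ge\ \arcsin\Big(\frac x{x_0}\sin x_0\Big).
\]
Now let $x_0\to0$ and $x\to\theta'/2$.
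\end{proof}

\subsection{The order barrier}

If $K$ has order $r\ge1$, then $K=O(y)(I+y^{r+1}X+\bO(y^{r+2}))$ with $X$ traceless, so that
\begin{equation}\label{phorder}
 p(y)=\cos y+\bO(y^{r+2}).
\end{equation}
The same is true if $K$ has order $r$ only after processing, that is, after a conjugation depending on $y$.

\begin{theorem}\label{barrier}
If a method satisfies \eqref{phorder}, then $r\le4k+2$.
\end{theorem}

\begin{proof}
We may take $r$ maximal, hence even, and assume $r\ge4$. Near the origin $p=\cos\psi$, where $\psi(y)=y+cy^{r+1}+\cdots$ is odd, real and analytic, and $c\ne0$. On the closed upper half plane consider
\[
 u(y)=G(y)-\im y .
\]
It is invariant under $y\mapsto-\bar y$, nonnegative on $\R$, and nonpositive on $\mathcal E$. Near $0$ it equals $\im(\psi(y)-y)$. A small half disc is thus divided into $r+1$ curvilinear sectors, in which $u$ is alternately positive and negative. The first $r/2$ of them lie in the open first quadrant $Q$. Among these there are $n\ge\lfloor r/4\rfloor$ negative sectors $\Sigma_1,\dots,\Sigma_n$, numbered counterclockwise. We show that $n\le k$, which proves the theorem because $r$ is even.

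Consider the component of $\{u>0,\ \im y>0\}$ containing the positive sector that follows $\Sigma_j$. As $u$ is subharmonic and $u\le G=\bO(\log|y|)$, the Phragm\'en--Lindel\"of principle shows that $u$ cannot vanish on its whole boundary. So the component reaches a real point where $u>0$. Join $0$ to this point through that sector and that component. Fold the path by $y\mapsto-\bar y$, move it slightly off the imaginary axis, and remove loops. We obtain a simple arc $\Gamma_j$ from $0$ to some $s_j>0$, with its other points in $Q$, such that $u>0$ on $\Gamma_j\setminus\{0\}$.

The Jordan curve $\Gamma_j\cup[0,s_j]$ encloses $\Sigma_i$ exactly when $i\le j$. The same is then true of the component $\Omega_i$ of $\{u<0\}$ containing $\Sigma_i$. So $\Omega_i$ is bounded, and $u=0$ on its boundary. Hence $u$ is not harmonic in $\Omega_i$, and there is a point $z_i\in\Omega_i\cap\mathcal E\subset Q$.

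We pass to the variable $\lambda=y^2$ and to $\hat{\mathcal E}=\hat p^{-1}([-1,1])$. The image of $\Gamma_j$ and its conjugate form a Jordan curve, which meets $\hat{\mathcal E}$ only at $0$. Near $0$, the set $\hat{\mathcal E}$ is a segment of the positive axis starting at $0$. Therefore no component of $\hat{\mathcal E}$ has points both inside and outside this curve. Let $C_i$ be the union of the components containing $z_i^2$ and $\bar z_i^2$. These points are inside the $j$th curve exactly when $i\le j$, so $C_1,\dots,C_n$ are disjoint.

Let $C$ be a union of components of $\hat{\mathcal E}$. By continuity of the roots, the number $N(C)$ of solutions of $\hat p=s$ in $C$, with multiplicity, does not depend on $s\in[-1,1]$. The set $C\cap\R$ consists of maximal intervals of $\hat{\mathcal E}\cap\R$, at whose ends $\omega\in\pi\mathbb Z$. So, for \emph{every} $s\in(-1,1)$, the increment of $\omega$ over $C\cap\R$ is at most $\pi$ times the number of real solutions in $C$. For $C=C_i$, a choice of $s$ close to $\hat p(z_i^2)$ leaves at least two solutions nonreal, and the increment is at most $\pi(N(C_i)-2)$. Since $\omega$ is locally constant outside $\hat{\mathcal E}$,
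\[
 \omega(+\infty)-\omega(-\infty)\le\pi(\deg\hat p-2n).
\]
Comparison with \eqref{incr} gives $n\le k$.
\end{proof}

\section{On the construction of methods with few backward steps}\label{sec4}

\subsection{From admissible matrices to methods}

An admissible matrix need not be a method, because Euclid's algorithm may produce nonlinear quotients. A small perturbation removes this difficulty, but an arbitrary one could destroy stability at the points where $p=\pm1$. We therefore perturb with $p$ fixed, using the zeros of $K_2$ as coordinates, as is customary for periodic Jacobi matrices \cite{vm}.

\begin{proposition}\label{factor}
Let $K$ be admissible, with $\deg K_2=2m+1$ and $\deg K_1,\deg K_4\le2m$.
\begin{itemize}
\item[(a)] $K$ is a coefficientwise limit of $m$-stage methods with nonzero coefficients.
\item[(b)] Suppose also that $K_2'(0)\ne0$ and that the complex solutions of $K(y)=\pm I$ are the points $\pm y_j$, where $0=y_0<\dots<y_l$, $K(y_j)=(-1)^jI$ and $p''(y_j)\ne0$. Then these methods can be chosen with the same polynomial $p$, and equal to $(-1)^jI$ at each $y_j$.
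\end{itemize}
\end{proposition}

\begin{proof}
Call the row $(K_1,K_2)$ \emph{normal} if the degrees in Euclid's algorithm are $2m+1,2m,\dots,0$. It is then the first row of an $m$-stage method with nonzero coefficients. That method is $K$, since the second row is the unique solution of $K_1K_4-K_2K_3=1$ with $\deg K_4\le2m$. Normal rows form a nonempty Zariski open set, and the second row depends continuously on the first. This proves (a).

For (b), we first make the zeros of $K_2$ simple. Put $\lambda=y^2$ and $g=\prod_{j=1}^l(\lambda-y_j^2)$, and write $K_2=ygh_0$, $d=gh_1$, $-yK_3=gh_2$. Then $h_1^2-h_0h_2=(\hat p^2-1)/g^2\not\equiv0$. The polynomials $h_0,h_1,h_2$ in $\lambda$ have no common zero: $\lambda=0$ is excluded by $K_2'(0)\neq0$, the other points $y_j^2$ by $p''(y_j)\ne0$, and any further one would solve $K=\pm I$. Conjugation by $A(ty)$ replaces $h_0$ by $h_0-2th_1+t^2h_2$, which is therefore squarefree in $\C[t,\lambda]$. For all small $t\ne0$, its zeros in $\lambda$ are simple and avoid those of $\hat p^2-1$.

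After this conjugation, the zeros of $K_2$ correspond to distinct nodes $\lambda_0,\dots,\lambda_m$, where $\lambda_j=y_j^2$ for $j\le l$. The value $\rho_j$ of $K_1$ at the node $\lambda_j$ solves $\rho^2-2\hat p(\lambda_j)\rho+1=0$. For $j>l$ it is a simple root, so it continues holomorphically when $\lambda_j$ moves in a small disc.

Move the nodes with $j>l$, keeping real nodes real and conjugate nodes conjugate. Define the new $K_2$ by its zeros and the old leading coefficient, the new $K_1$ by interpolation of the values $\rho_j$, and put
\[
 K_4=2p-K_1,\qquad K_3=(K_1K_4-1)/K_2 .
\]
The resulting matrix is admissible and close to $K$. It equals $(-1)^jI$ at $y_j$, because $K_1K_4-1=p^2-1-d^2$ has a double zero there. It remains to choose the nodes so that its first row is normal.

If the row is not normal, the extended Euclidean algorithm gives polynomials $U\ne0$ and $R$ of the same parity, with $UK_1\equiv R\pmod{K_2}$ and $\deg U+\deg R<2m$. Divide them by $y$ if they are odd. We see that normality holds provided that, for $i\in\{0,1\}$ and all $u,v\ge0$ with $u+v=m+1-i$, the square linear system
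\begin{equation}\label{system}
 \hat R(\lambda_j)=\rho_j\hat U(\lambda_j)\quad(i\le j\le m),\qquad \deg\hat U<u,\quad\deg\hat R<v,
\end{equation}
is nonsingular.

The equations with $j\le l$ are independent. Indeed, lower $u$ and $v$ until $u+v=l+1-i$, and take a solution of these equations. The divided difference of $\hat U\hat R$ at their nodes vanishes for reasons of degree. As $\rho_j=(-1)^j$, it is a combination of the squares $\hat U(\lambda_j)^2$ with nonzero coefficients of one sign. So $\hat U$ and $\hat R$ vanish at all these nodes, and hence identically.

Next, $\hat p\pm\sqrt{\hat p^2-1}$ is not rational, since otherwise it and its reciprocal would be polynomials. So no nonzero pair satisfies $\hat R=\rho\hat U$ throughout a disc. Choosing $\lambda_{l+1},\dots,\lambda_m$ in turn, we can lower the dimension of the solution space by one each time. Thus each determinant in \eqref{system} is a nonzero holomorphic function of the free nodes. After a linear change of variables, the allowed configurations form an open subset of $\R^{m-l}\subset\C^{m-l}$. Hence almost all of them make all these determinants nonzero.
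\end{proof}

\subsection{Methods with the optimal proportion}

The proof of Theorem~\ref{lower} indicates what an optimal method should look like. Its polynomial $p$ should imitate $\cos y$ on the interval of interest, and oscillate as fast as a Chebyshev polynomial beyond it.

\begin{theorem}\label{upper}
Let $\theta'\in(0,2)$ and $\varepsilon>0$. There is $c>0$ such that, for all large $m$, some consistent $m$-stage method satisfies
\[
 y_*>\theta'm,\qquad \mu(\theta'm)+\nu(\theta'm)\le\e^{-cm},\qquad
 \max(k_a,k_b)\le(\beta(\theta')+\varepsilon)\,m .
\]
\end{theorem}

\begin{proof}
Fix $\delta>0$ and $0<x_0<x_1<\dots<x_5<1$, to be specified at the end. Let $n$ be large and put $x=y/n$. Constants $C,c$ are independent of $n$, and ``exponentially small'' means $\bO(\e^{-cn})$. Primes denote derivatives in $y$, and $\|g\|_t$ is the maximum of $|g|,|g'|,|g''|$ for $|y|\le t$. We write $T_j$ for the Chebyshev polynomials and $\sinc y=\sin y/y$.

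\emph{Step 1: a model polynomial.} Take a smooth even function $0\le\chi\le1$, equal to $0$ for $|x|\le x_4$ and to $1$ for $|x|\ge x_5$, and let
\[
 h(x)=\int_0^x\Big(1-\chi(t)+\frac{\chi(t)}{\sqrt{1-t^2}}\Big)dt,\qquad F(y)=\cos(nh(x)).
\]
Then
\begin{equation}\label{h1}
 h(1)\ge\pi/2-\pi\beta(2x_5).
\end{equation}
We adjust $\chi$ so that $h(1)/\pi$ is rational, and let $n$ run through the multiples of a fixed even integer, so that $nh(1)\in2\pi\mathbb Z$. Then $F=\cos y$ for $|x|\le x_4$, $F=T_n(x)$ for $x_5\le|x|\le1$, and $F^2+F'^2\ge1$ on $[-n,n]$.

Let $L=2\lceil\delta n/2\rceil$ and $N=n+3L$. For $g$ on $[-n,n]$, define $\Pi g$ by
\[
 (\Pi g)(n\cos t)=\frac1{2\pi}\int_{-\pi}^{\pi}V(t-s)\,g(n\cos s)\,ds,\qquad
 V(t)=\cos^{2L}\frac t2\sum_{|j|\le n+2L}\e^{ijt}.
\]
The operator $\Pi$ multiplies the $j$th Chebyshev coefficient by a number in $[0,1]$, which is $1$ for $j\le n+L$ and $0$ for $j>N$. So $\Pi g$ is a polynomial of degree at most $N$, and is even if $g$ is. We need three properties.
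\begin{itemize}
\item[(i)] $\|\Pi F-F\|_n\to0$. Indeed, $F(n\cos t)=\cos(n\vartheta(t))$, where $\vartheta(t)=h(1)-h(\cos t)$ on $[0,\pi]$. The derivative of $\vartheta$ takes values in $[0,1]$ and equals $1$ near both ends, so $\e^{in\vartheta}$ extends smoothly and periodically. Repeated integration by parts shows that the coefficients with $j>n+L$ are $\bO(j^{-s})$ for every $s$, uniformly in $n$.
\item[(ii)] $\|\Pi g-g\|_n$ is exponentially small, uniformly over entire functions with $|g(y)|\le\e^{|\im y|}$. Indeed, their coefficients are bounded by $2\e^{n\sinh s-js}$ for every $s>0$.
\item[(iii)] $\Pi(F-\cos)$ is exponentially small for $|x|\le x_3$, and $\Pi(F-T_n)=\Pi F-T_n$ is exponentially small for $(1+x_5)/2\le x\le1$. This is because $|V(t)|\le Cn\cos^{2L}(t/2)$.
\end{itemize}
By (iii) and the Bernstein--Walsh inequality, $\Pi F-T_n$ remains exponentially small on some fixed interval $1\le x\le x_6$ with $x_6>1$. So $\Pi F\ge0$ there. For $x\ge x_6$ we have $|\Pi F|\le2T_N(x)$, by the extremal property of $T_N$. It follows, using (i)--(iii) and Markov's inequality, that the even polynomial
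\[
 F_0=\Pi F+n^{-2}x^{2L}T_N(x)
\]
satisfies, for some $c_0>0$,
\begin{equation}\label{F0}
\begin{gathered}
 \|F_0-\cos\|_{x_3n}\le\e^{-c_0n},\qquad
 \max_{[-n,n]}\big(|F_0-F|+|F_0'-F'|\big)\to0,\\
 F_0\ge\tfrac12n^{-2}T_N(x)\quad\text{for }|x|\ge1 .
\end{gathered}
\end{equation}

\emph{Step 2: adjusting the critical values.} Let $w(y)=(x/x_2)^{2J}$ with $J=\lceil\delta_1n\rceil$. Here $\delta_1\in(0,\delta]$ is so small that $|w'|,|w''|\le w/2$ for $|x|\ge x_0$, and that $w(x_0n)\ge\e^{-c_0n}$. Put
\[
 \eta_0=w(x_0n),\qquad\eta_1=w(x_1n),\qquad \tilde p=(1+w)F_0 .
\]
Both $\eta_1$ and $\eta_0/\eta_1$ are exponentially small, and $\|\tilde p-\cos\|_{x_in+10}\le C\eta_i$ for $i=0,1$.

Let $l=\lceil x_0n/\pi\rceil+1$, $l_1=\lceil x_1n/\pi\rceil$ and $I_j=[j\pi-\frac\pi2,j\pi+\frac\pi2]$. A function $g$ with $\|g-\cos\|_{x_1n+10}=\bO(\eta_1)$ has exactly one critical point in each $I_j$, $0\le j\le l_1$. This point is within $\bO(\eta_1)$ of $j\pi$, and there $(-1)^jg$ attains its maximum $v_j(g)$ over $I_j$. We aim at the values
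\[
 v_j^*=1\quad(0\le j\le l),\qquad v_j^*=v_j(\tilde p)+\eta_0\quad(l<j\le l_1).
\]
Evaluating $\tilde p$ at $j\pi$ shows that $v_j^*>1$ for $j>l$. In all cases $|v_j^*-v_j(\tilde p)|\le C\eta_0$.

For $t=(t_0,\dots,t_{l_1})$ with maximum norm $|t|\le n\eta_0$, consider the even polynomial
\[
 s_t=\Pi\sum_{|j|\le l_1}(-1)^jt_{|j|}\sinc(y-j\pi).
\]
By (ii), $\|s_t\|_n\le Cn|t|$, which is $o(\eta_1)$. The difference $v_j(\tilde p+s_t)-v_j(\tilde p)$ lies between the values of $(-1)^js_t$ at the two critical points involved. So it equals $t_j+o(1)|t|$, uniformly in $j$ and $t$. Hence the continuous map
\[
 t\mapsto\big(t_j+v_j^*-v_j(\tilde p+s_t)\big)_j
\]
sends the cube $|t|\le n\eta_0$ into itself, and has a fixed point by Brouwer's theorem. For this $t$ we put $p=\tilde p+s_t$. Then $v_j(p)=v_j^*$, and $p$ has degree $2m_0=N+2L+2J\le n+7L$. Let $y_j$ be its critical point in $I_j$. Thus $y_0=0$ and $p(0)=1$.

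\emph{Step 3: completing the matrix.} Define
\[
 q=-\big(1+\sqrt{\eta_1}\,(1+x^2)\big)\,p' .
\]
We claim that $p^2+q^2\ge1$ on $\R$, with equality exactly at $\pm y_0,\dots,\pm y_l$.

On $I_j$, $j\le l_1$, the quantity $|p'(y)|$ is comparable to $|y-y_j|$, and $(p^2+p'^2)'=2p'(p+p'')=\bO(\eta_1|p'|)$. Hence $p^2+p'^2=v_j^{*2}+\bO(\eta_1p'^2)$, and
\begin{equation}\label{inner}
 \sqrt{\eta_1}\,p'^2\ \le\ p^2+q^2-v_j^{*2}\ \le\ 5\sqrt{\eta_1}\,p'^2\qquad\text{on }I_j .
\end{equation}
For $x_1\le x\le1$, the triangle inequality in the plane gives
\[
 (p^2+p'^2)^{1/2}\ge(1+w/2)(F_0^2+F_0'^2)^{1/2}-Cn^2\eta_0 .
\]
This exceeds $1$. For $x\le x_3$ we use $w\ge\eta_1$ and $(F_0^2+F_0'^2)^{1/2}\ge1-2\eta_0$. For $x\ge x_3$ we use that $w$ is exponentially large and $F_0^2+F_0'^2\ge1/2$. Finally, for $x\ge1$ we have $|s_t|\le Cn^2\eta_0T_N(x)$, so $p>1$ by \eqref{F0}. The claim is proved.

We can therefore write $p^2+q^2-1=Z(iy)Z(-iy)$, where $Z$ is a real polynomial without zeros of positive real part. Define the even and odd real polynomials $d,e$ by $d+ie=Z(iy)$. They satisfy \eqref{pqde} and have no common nonreal zero. Choose the sign of $Z$ so that $K_2=e+q$ has degree $2m_0+1$. The resulting matrix $K$ is admissible, and equals $\pm I$ exactly at $\pm y_0,\dots,\pm y_l$. Letting $y\to0$ in \eqref{inner} shows that $K_2'(0)$ and $-K_3'(0)$ are $1+\bO(\eta_1^{1/4})$. So Proposition~\ref{factor}(b) applies.

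On $[0,y_l]$ we have $|p|<1$ except at the $y_j$, where $K=\pm I$. Hence $y_*\ge y_l>x_0n$. On the same interval, \eqref{inner} gives $\varrho=1+\bO(\sqrt{\eta_1})$ and $\|K-O\|=\bO(\eta_1^{1/4})$. By \eqref{close} and \eqref{E}, $\mu(x_0n)$ and $\nu(x_0n)$ are exponentially small.

\emph{Step 4: counting the signs.} By \eqref{F0}, $p$ has the sign of $F$ wherever $F=\pm1$. So $p$ has at least $2nh(1)/\pi$ distinct real zeros. At each real zero of $p$ we have $(\arg P)'=-qp'/|P|^2>0$. Thus $\arg P$ crosses $\frac\pi2+\pi\mathbb Z$ only upwards, and increases along $\R$ by at least $2nh(1)-\pi$. Since $\deg P=2m_0+1$, the argument principle and \eqref{h1} bound the number of zeros of $P$ in the lower half plane by
\begin{equation}\label{count}
 m_0+1-nh(1)/\pi\ \le\ n\beta(2x_5)+4L .
\end{equation}

Now replace $K$ by a sufficiently close method given by Proposition~\ref{factor}(b). The count \eqref{count} is unchanged, and it bounds $k_a+k_b$ by Proposition~\ref{wind}. Stability on $[0,y_l]$ persists. So does the estimate for $\varrho$, since the change in $q$ vanishes at the $y_j$ and $p''(y_j)\ne0$.

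Next divide the $a_j$ by their sum $K_2'(0)$ and the $b_j$ by their sum $-K_3'(0)$. The method becomes consistent, and no sign changes. The operation amounts to a rescaling of $y$ and a constant diagonal conjugation, both exponentially close to the identity. So $y_*>x_0n-1$, and $\mu(x_0n-1)$ and $\nu(x_0n-1)$ are exponentially small.

It remains to fix the parameters. Take $\delta$ small, $x_0=(1+9\delta)\theta'/2$, and $x_5$ close to $x_0$. Given $m$, let $n$ be the largest allowed value not exceeding $2m/(1+8\delta)$. For large $m$ we then have $x_0n-1\ge\theta'm$ and $m_0\le m$, and we complete the method with zero coefficients. By \eqref{count}, $k_a+k_b\le(2\beta(\theta')+\varepsilon/2)m$. Theorem~\ref{lower} gives $\min(k_a,k_b)\ge(\beta(\theta')-\varepsilon/2)m$ for large $m$, and the bound on $\max(k_a,k_b)$ follows.
\end{proof}

In particular, the constant $2\pi$ in Theorem~\ref{phase} cannot be lowered.

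\subsection{Methods of maximal order}

Our last construction composes a forward method with a method whose backward steps cancel its phase error. The correction by means of an open set of reachable Taylor expansions is a standard device of control theory; see \cite{bbm} for its use with splitting methods.

\begin{theorem}\label{attain}
For every integer $k\ge0$ there is a method with exactly $k$ negative $a_j$ and $k$ negative $b_j$ such that $K(y)=O(y)+\bO(y^{4k+3})$.
\end{theorem}

\begin{proof}
For $k=0$ take leapfrog. Let $k\ge1$ and $r=4k+2$. By a \emph{jet} we mean a Taylor expansion modulo $y^{r+1}$. Jets with determinant one, the parities of an admissible matrix and value $I$ at $0$ form a group. By \eqref{pqde}, the coefficients of $d$, $e$ and $\arg P$ are global coordinates on it.

Given real polynomials $d$ even and $e$ odd with $d(0)=0$, put $P=\prod(1-y/z)$, the product being over the zeros of $1+d^2+e^2$ in the upper half plane. This defines an admissible matrix $K[d,e]$. By Proposition~\ref{wind}, it is a method without negative coefficients. If $d=0$ and $e=\bO(y^{r+1})$, its jet is that of
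\begin{equation}\label{disp}
 O\Big(\sum_{l=0}^{2k}M_l(e)\,y^{2l+1}\Big),\qquad
 M_l(e)=\frac1\pi\int_0^\infty\frac{\log(1+e(t)^2)}{t^{2l+2}}\,dt .
\end{equation}
This is the usual dispersion relation. It follows by integrating $y^{-2l-2}(\log P(y)+\log P(-y))$ along the real axis indented below $0$, and closing the contour downwards for the first term and upwards for the second.

Suppose that $P$ vanishes at distinct points $z_j=1/\bar\zeta_j$, $1\le j\le k$, of the open first quadrant, and hence also at the $-\bar z_j$. Replacing these $2k$ zeros by their conjugates gives another admissible matrix with the same $d,e$. Expanding $\arg(1-y/z)$, we see that $M_l(e)$ in \eqref{disp} is then replaced by $M_l(e)-c_l(\zeta)$, where
\[
 c_l(\zeta)=\frac4{2l+1}\sum_{j=1}^k\im\zeta_j^{2l+1}.
\]

\emph{Step 1: the forward factor.} Let $e_1(y)=\varepsilon\,T_n(y/n)^{2r+1}$ with $n$ odd. For $t>0$ we have $|T_n(t/n)|\to|\sin t|$, and $\log(1+e_1(t)^2)\le C\min(t^{4r+2},t)$ uniformly in $n$ and $0<\varepsilon\le1$. So, letting first $n\to\infty$ and then $\varepsilon\to0$,
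\[
 \varepsilon^{-2}M_l(e_1)\to\frac1\pi\int_0^\infty\frac{\sin^{4r+2}t}{t^{2l+2}}\,dt
 =\sum_{j=1}^kw_j\alpha_j^{2l},\qquad1\le l\le2k .
\]
The last equality, with $w_j>0$ and distinct $\alpha_j>0$, is Gauss quadrature in the variable $t^{-2}$.

For $\zeta_j=\alpha_j+i\varepsilon^2w_j/4$, the quantity $\varepsilon^{-2}c_l(\zeta)$ is a polynomial in $(\alpha,w,\varepsilon)$ that reduces to $\sum w_j\alpha_j^{2l}$ at $\varepsilon=0$. Its Jacobian in $(\alpha,w)$ there is a nonzero multiple of a confluent Vandermonde determinant. By the implicit function theorem we can fix $\varepsilon$, $n$ and distinct $\zeta_j$ in the open first quadrant such that
\begin{equation}\label{match}
 c_l(\zeta)=M_l(e_1),\qquad1\le l\le2k .
\end{equation}

We claim that methods without negative coefficients realize all jets in an open neighborhood $\mathcal N$ of the jet of $K[0,e_1]$. Among polynomials $d,e$ of degree at most $\deg e_1$, the matrix $K[d,e]$ depends smoothly on $(d,e)$ near $(0,e_1)$, because $P(y)$ and $P(-y)$ are coprime. Varying the terms of degree at most $r$ moves the coordinates $d,e$ of the jet freely. Varying $e$ in the directions $y^{-2j}e_1$, $0\le j\le2k$, leaves those coordinates equal to zero, and changes $M_l$ at the rate
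\[
 \frac2\pi\int_0^\infty\frac{e_1^2}{1+e_1^2}\,t^{-2j-2l-2}\,dt,\qquad0\le j,l\le2k .
\]
This is a positive definite Gram matrix. The map from $(d,e)$ to the jet is therefore a submersion at $(0,e_1)$, which proves the claim.

\emph{Step 2: the backward factor.} For a large even integer $s$, let
\[
 e_2(y)=y^{r+1}\,g(y^2)\,T_{s^2}(y/s),
\]
where the real polynomial $g$ of degree less than $2k$ is determined by $e_2(z_j)=i$ for $z_j=1/\bar\zeta_j$. Since $|T_{s^2}(z_j/s)|\ge\e^{cs}$, the coefficients of $g$ are $\bO(\e^{-cs})$. Hence $|e_2(t)|\le C\e^{-cs}t^{r+1}(1+t)^{4k}$ for $0\le t\le s$, and $|e_2(t)|\le(2t/s)^{2s^2}$ for $t\ge s$. It follows that $M_l(e_2)=\bO(1/s)$ for $1\le l\le2k$.

Start from $K[0,\pm e_2]$ and conjugate the zeros $z_j$, $-\bar z_j$ of $P$, choosing the sign so that $\deg K_2=\deg e_2$. By Propositions~\ref{factor}(a) and \ref{wind}, the matrix obtained is a limit of methods with $2k$ negative coefficients. By \eqref{match}, its jet is that of $O(\psi_2)$, where
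\[
 \psi_2=T_0\,y-\psi_1,\qquad
 \psi_1=M_0(e_1)\,y+\sum_{l=1}^{2k}\big(M_l(e_1)-M_l(e_2)\big)y^{2l+1},
\]
for some real $T_0$. Fix $s$ so large that the jet of $O(\psi_1)$ belongs to $\mathcal N$.

\emph{Step 3: composition.} For $T>\max(0,T_0)$,
\[
 O(Ty)=O(\psi_1)\;O((T-T_0)y)\;O(\psi_2).
\]
Approximate the jet of the second factor by many leapfrog substeps, and that of the third by a method with $2k$ negative coefficients. If these approximations are close enough, the identity of jets is restored by a first factor in $\mathcal N$. Dividing all coefficients by $T$, we obtain a method of order $r$ with $k_a+k_b\le2k$. Theorem~\ref{barrier} forces $k_a=k_b=k$.
\end{proof}

\section{Concluding remarks}\label{sec5}

Theorems~\ref{lower} and \ref{upper} identify \eqref{beta} as the exact proportion of backward steps that accuracy requires when the number of stages grows. It behaves like $\theta'^3/(48\pi)$ for small $\theta'$, is about $0.024$ for the value $\theta'=1.4$ used in \cite{bcm10}, and tends to $\frac12-\frac1\pi\approx0.18$ as $\theta'\to2$. Thus giving up the order conditions does not remove the need for backward steps. By Theorem~\ref{barrier}, the schemes of orders $6$, $16$ and $24$ in \cite{bcm10} have at least $1$, $4$ and $6$ negative coefficients of each kind. By Proposition~\ref{wind}, the total number of negative coefficients is already fixed by $p$ and $q$, before $d$ and $e$ are chosen, provided that no coefficient vanishes.

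The order $4k+2$ is a feature of the oscillator. A scheme of order $r$ for all pairs of vector fields obeys the stronger bound $r\le2k+2$, for an elementary reason. Let $g(x)=\prod_{a_j<0}(x-\sum_{i<j}b_i)$, and apply the scheme, starting at the origin, to the fields $\partial_t+(x-t)^2g(x)^2\partial_z$ and $\partial_x$. The computed $z$ is a polynomial of degree at most $2k_a+3$ in the step size, and the exact one is $0$. If $r\ge2k_a+3$, the computed $z$ vanishes for step size $1$. The backward steps contribute nothing to it, so $g(\sum_{i<j}b_i)=0$ whenever $a_j\ne0$. This contradicts the order condition $\sum_ja_j\,g(\sum_{i<j}b_i)^2=\int_0^1g^2$. The same argument applies to $k_b$.

Our constructions are existence proofs. They do not bound the size of the coefficients, nor the number of stages in Theorem~\ref{attain}. It would be useful to know the least total length of the backward steps, as opposed to their number, since this determines the sum $\sum(|a_j|+|b_j|)$ that is kept small in practice to limit round-off errors.

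\begin{thebibliography}{99}

\bibitem{bbm} K. Beauchard, A. Busnot Laurent and F. Marbach, Control theory and splitting methods, arXiv:2407.02127.

\bibitem{bc05} S. Blanes and F. Casas, On the necessity of negative coefficients for operator splitting schemes of order higher than two, \emph{Appl. Numer. Math.} 54 (2005), 23--37.

\bibitem{bcm08} S. Blanes, F. Casas and A. Murua, On the linear stability of splitting methods, \emph{Found. Comput. Math.} 8 (2008), 357--393.

\bibitem{bcm10} S. Blanes, F. Casas and A. Murua, Error analysis of splitting methods for the time dependent Schr\"odinger equation, arXiv:1005.4709.

\bibitem{bcm15} S. Blanes, F. Casas and A. Murua, An efficient algorithm based on splitting for the time integration of the Schr\"odinger equation, arXiv:1502.06401.

\bibitem{acta} S. Blanes, F. Casas and A. Murua, Splitting methods for differential equations, \emph{Acta Numer.} 33 (2024); arXiv:2401.01722.

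\bibitem{css} F. Casas, J. M. Sanz-Serna and L. Shaw, A new optimality property of Strang's splitting, \emph{SIAM J. Numer. Anal.} 61 (2023), 1369--1385.

\bibitem{chin} S. A. Chin, A fundamental theorem on the structure of symplectic integrators, arXiv:math-ph/0511051.

\bibitem{goldman} D. Goldman and T. J. Kaper, $N$th-order operator splitting schemes and nonreversible systems, \emph{SIAM J. Numer. Anal.} 33 (1996), 349--367.

\bibitem{gray} S. K. Gray and D. E. Manolopoulos, Symplectic integrators tailored to the time-dependent Schr\"odinger equation, \emph{J. Chem. Phys.} 104 (1996), 7099--7112.

\bibitem{mo} V. A. Marchenko and I. V. Ostrovskii, A characterization of the spectrum of Hill's operator, \emph{Math. USSR Sb.} 26 (1975), 493--554.

\bibitem{vm} P. van Moerbeke, The spectrum of Jacobi matrices, \emph{Invent. Math.} 37 (1976), 45--81.

\bibitem{sheng} Q. Sheng, Solving linear partial differential equations by exponential splitting, \emph{IMA J. Numer. Anal.} 9 (1989), 199--212.

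\bibitem{suzuki} M. Suzuki, General theory of fractal path integrals with applications to many-body theories and statistical physics, \emph{J. Math. Phys.} 32 (1991), 400--407.

\bibitem{whn} G. Wanner, E. Hairer and S. P. N{\o}rsett, Order stars and stability theorems, \emph{BIT} 18 (1978), 475--489.

\end{thebibliography}

\end{document}
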